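# Tight Memory Bounds for Temporal Triangle Counting with Degree Predictions or Extra Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal triangles can be counted in a stream with less memory when a predictor flags the important edges. The practical predictor of Venturin, Sarpe and Vandin scores an edge by the smaller temporal degree of its endpoints. It has no worst-case guarantee, and computing it takes a pass of its own. We ask what degree predictions are worth, and how much of the gain remains when the algorithm must compute them itself.

We answer both questions, for fixed accuracy and up to polylogarithmic factors. Suppose the stream has $m$ edges, at most $M$ of them in any time window, and at least $T$ triangles. Put $R=M^3/T$. Subject to the trivial cap $M$, the optimal one-pass memory is $R$ with no predictor, $R^{2/3}$ with the min-degree predictor, and $R^{1/2}$ when the minimum is replaced by the *product* of the two degrees. No predictor computed by anonymous message passing on the multigraph of the window beats the product.

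Without a predictor, the optimal two-pass memory is $\min\{M,R,M\sqrt{m/T}\}$, and no constant number of passes does better. On long streams, degree predictions therefore give a polynomial saving that extra passes cannot give.

## 1 Introduction

A *temporal graph* records interactions together with the times at which they occur. Its *temporal triangles* are triples of interactions that join three vertices, in a prescribed order, within a time $\delta$ [21]. Their counts are among the basic statistics of such data.

When edges arrive in time order, the counts can be computed exactly by storing the current window of length $\delta$. This takes $M$ words, where $M$ bounds the number of edges in a window. To use less, Venturin, Sarpe and Vandin [24] proposed STEP, which stores the edges ranked highest by a predictor and samples the others. For counts of order $T$ and relative error $\varepsilon$, they give a memory bound of $O(\varepsilon^{-1}M^{3/2}/T^{1/2-\gamma})$. This bound needs a predictor that ranks edges by their true triangle counts, and the loss $\gamma>0$ reflects an assumption on the edges outside the top of the ranking.

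Their practical predictor is much simpler. The *temporal min-degree* of an edge is the smaller number of interactions that one of its endpoints has within time $\delta$ of it. This is a natural score in a simple graph, where it bounds the number of triangles on the edge. In a temporal graph edges repeat, and an edge with endpoint degrees $d$ and $d'$ can lie in about $dd'$ triangles. The score also depends on the future, so it must be supplied from outside or computed in advance. Is the minimum the right function of the degrees, and what is gained once the cost of computing it is included?

**Main contributions.** Table 1 gives the answers.

| Passes | Prediction given with each edge | Optimal memory | At $T=M^2$ |
|---|---|---|---|
| 1 | none | $\min\{M,R\}$ | $M$ |
| 1 | temporal min-degree | $\min\{M,R^{2/3}\}$ | $M^{2/3}$ |
| 1 | temporal degree product | $\min\{M,R^{1/2}\}$ | $M^{1/2}$ |
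| 1 | best message-passing predictor | $\min\{M,R^{1/2}\}$ | $M^{1/2}$ |
| any constant $\ge2$ | none | $\min\{M,R,M\sqrt{m/T}\}$ | $\min\{M,\sqrt m\}$ |

*Table 1. Matching upper and lower bounds, for fixed $\varepsilon$ and up to $\operatorname{polylog}(m)$ factors. Here $R=M^3/T$.*

1. We give an algorithm, TAPER, that attains these bounds. With the degree product it uses $\tilde O(\varepsilon^{-2}M^{3/2}/T^{1/2})$ memory on every stream. For fixed $\varepsilon$ and up to logarithms, this is the bound of [24] with $\gamma=0$, obtained from approximate degrees alone.
2. We show that the min-degree predictor gives a polynomial saving, and that it is polynomially worse than the product. The product is optimal among all message-passing predictors.
3. We determine the constant-pass memory complexity of the problem. Two passes are optimal, and once $m\ge M^2$ they are no better than one.
4. We extend the first, third and last rows to a class of motifs that includes butterflies and all temporal cycles.

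## 2 Preliminaries

A *temporal edge* $e=(u,v,t)$ is a directed pair of distinct vertices with a timestamp. We call it a *copy* of $(u,v)$.

**Definition 1** ([21]). A *$\delta$-instance* is a sequence $\langle e_1,e_2,e_3\rangle$ of temporal edges whose underlying undirected edges form a triangle and whose timestamps satisfy $t_1<t_2<t_3\le t_1+\delta$. The directions of the three edges determine its *type* $i\in[8]$. We write $\mathcal T_i$ for the set of $\delta$-instances of type $i$.

**Streaming model.** Edges arrive with strictly increasing timestamps, and every pass reads them in this order. There are at most $m$ edges, and at most $M$ in any closed interval of length $\delta$, where $2\le M\le m$. Thus $M$ bounds the parameter $m_\delta$ of [24]. A word has $O(\log m)$ bits and holds a vertex name or a timestamp. The notation $\tilde O$ hides $\operatorname{polylog}(m)$ factors.

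**Computational problem.** As is usual in subgraph counting, the algorithm is told the smallest count $T$ for which relative accuracy is required.

**Problem 1.** Given $\delta,m,M,T$ and $\varepsilon\in(0,1/3]$, output $c_1,\dots,c_8$ such that, with probability at least $2/3$,
$$\big|c_i-|\mathcal T_i|\big|\le\varepsilon\max\{T,|\mathcal T_i|\}\qquad\text{for all }i\in[8].$$

We assume $1\le T\le M^3$ and put $R=M^3/T$. A larger $T$ can be replaced by $M^3$, where our bounds are already polylogarithmic.

**Predictors.** A prediction arrives together with its edge. For $e=(u,v,t)$, let $G_e$ be the directed multigraph formed by the edges with timestamps in $[t-\delta,t+\delta]$. Let $d_e(y)\le2M$ be the number of edges of $G_e$ incident to $y$. Define
$$w_{\min}(e)=\min\{d_e(u),d_e(v)\},\qquad w_\times(e)=d_e(u)\,d_e(v).$$
The first is the temporal min-degree weight of [24]. Both belong to the following class.

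**Definition 2.** Give all vertices of $G_e$ the same colour. Then repeatedly recolour each vertex $y$ by its current colour together with the multiset, over its neighbours $z$, of the triples (colour of $z$, multiplicity of $(y,z)$, multiplicity of $(z,y)$). A *message-passing predictor* is any function of the colour sequences of $u$ and $v$ and of the two multiplicities between them.

The class contains the outputs of message-passing neural networks of any depth and width that run on $G_e$ without vertex names or timestamps [26]. Some such restriction is necessary, since distinct names or timestamps let message passing list the triangles themselves.

## 3 TAPER algorithm

We outline the idea (Section 3.1), describe the algorithm (Section 3.2), state its guarantees (Section 3.3), and show how to compute the predictions (Section 3.4). Proofs are in Appendix A.

### 3.1 Overview

An edge lies in at most $w_\times(e)$ instances, so edges whose product is below a threshold $\theta$ can be sampled uniformly. The degrees in a window sum to $O(M)$, so the other edges use only $O(M^2/\theta)$ distinct pairs. These pairs may nevertheless carry all $M$ edges of the window.

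The copies of a pair cannot be replaced by a counter, because they are not interchangeable. An early copy expires sooner, while a late copy arrives after edges that it needed to precede.

We therefore cut the copies into *runs*, during which few edges arrive at either endpoint. Within a run, a later copy can replace an earlier one in all but $2\theta$ of the instances that need the earlier one stored. So the $j$-th copy from the end is needed for at most $2\theta+|\mathcal T_i|/j$ instances, and we can retain it with probability proportional to $1/j$. A run then costs logarithmic memory, and the number of runs in a window is still only $\tilde O(M^2/\theta)$.

### 3.2 Algorithm description

TAPER has parameters $\theta>0$, $p\in(0,1]$ and $h\ge1$. Each edge comes with a *score* $s(e)\in(0,\infty]$, which does not depend on the algorithm's coins. The score is *valid* if $s(e)\ge w_\times(e)$. The edge is *heavy* if $s(e)>\theta$, and *light* otherwise.

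The intervals $[j\delta,(j+1)\delta)$ are called *epochs*. A run consists of consecutive heavy copies of one directed pair in one epoch. The *rank* $\operatorname{rk}(f)$ of a heavy edge is the number of edges currently in its run that arrived no earlier than $f$.

The *retention probability* $\pi(f)$ is $p$ for a light edge and
$$\min\{1,\max\{p,\ h/\operatorname{rk}(f)\}\}$$
for a heavy edge, rounded up to a power of two in both cases. It never increases. To evaluate it, each run stores its size and each retained edge stores its position in its run.

> **Algorithm 1 (TAPER).** Start with an empty sample $\mathcal S$ and all $c_i=0$. For each edge $e=(u,v,t)$:
>
> 1. Delete from $\mathcal S$ the edges with timestamps below $t-\delta$. If $e$ is the first edge of its epoch, delete all counters $x_y$ and all values $\sigma$, close all open runs, and delete the runs older than the previous epoch.
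> 2. For all $e_1,e_2\in\mathcal S$ and $i\in[8]$ with $\langle e_1,e_2,e\rangle\in\mathcal T_i$, add $1/(\pi(e_1)\pi(e_2))$ to $c_i$.
> 3. If $e$ is heavy, create any missing counter among $x_u,x_v$, with value $0$. In all cases, increment those of $x_u,x_v$ that exist.
> 4. If $e$ is heavy, update $\sigma_{uv}$, the largest score of a heavy copy of $(u,v)$ so far in this epoch. Append $e$ to the open run of $(u,v)$ if there is one and its recorded values $x_u^0,x_v^0$ satisfy
> $$(x_y-x_y^0)\cdot\min\{2M,\ \sigma_{uv}/x_y\}\le\theta\quad\text{for both }y\in\{u,v\}.\tag{1}$$
> Otherwise close that run, if any, and open a new run $\{e\}$ that records $x_u^0=x_u$ and $x_v^0=x_v$.
> 5. Draw $U_e$ uniformly from $(0,1]$ and insert $e$ into $\mathcal S$. Delete every $f\in\mathcal S$ with $U_f>\pi(f)$.
>
> Output $c_1,\dots,c_8$.

### 3.3 Analysis

**Unbiasedness.** Wrong scores never bias the output.

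**Lemma 1.** For arbitrary scores, $\mathbb E[c_i]=|\mathcal T_i|$.

**Variance.** The *load* $\lambda_i(e)$ is the number of instances in $\mathcal T_i$ whose first or second edge is $e$. Let $\operatorname{rk}^*(e)$ be the rank of $e$ once its run is complete. The next lemma is the reason for test (1).

**Lemma 2.** Suppose $s(e)$ is valid. If $e$ is light, then $\lambda_i(e)\le\theta$. If $e$ is heavy, then $\lambda_i(e)\le2\theta+|\mathcal T_i|/\operatorname{rk}^*(e)$.

An invalid score affects the variance bound only through its own edge.

**Lemma 3.** Let $F$ be the set of edges with invalid scores. Then
$$\operatorname{Var}[c_i]\le\Big(\frac{4\theta}{p}+\frac{M}{p^2}\Big)|\mathcal T_i|+\frac{2|\mathcal T_i|^2}{h}+\frac1p\sum_{e\in F}\lambda_i(e)^2 .$$

**Memory.** One parameter $q$ trades the size of the uniform sample against the number of runs.

**Lemma 4.** Let $0<q\le\sqrt R$, and set
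$$\theta=M^2/q,\qquad p=\min\{1,\ 576\,\theta/(\varepsilon^2T)\},\qquad h=288/\varepsilon^2 .$$
Suppose all scores are valid and every epoch has at most $\nu$ runs. Then TAPER, with a cap on $|\mathcal S|$, solves Problem 1 in $O\big(\varepsilon^{-2}(R/q+\nu\log M)+\log m\big)$ words.

Bounding $\nu$ for each predictor gives the one-pass results. The parameter $\kappa$ measures the error of the predictor.

**Theorem 1.** Let $\kappa\ge1$. Problem 1 can be solved in one pass with $O(\log m)$ words plus

- (a) $O(\varepsilon^{-2}\sqrt{\kappa R}\,\log M)$ words, given scores with $w_\times(e)\le s(e)\le\kappa\,w_\times(e)$;
- (b) $O(\varepsilon^{-2}(\kappa R)^{2/3}\log M)$ words, given one bit per edge that equals $1$ if $w_{\min}(e)>\varphi$ and $0$ if $w_{\min}(e)\le\varphi/\kappa$, where $\varphi=(\kappa^2T)^{1/3}/2$;
- (c) $O(\varepsilon^{-2}R)$ words, given no predictions.

The bit in (b) is the threshold predictor that [24] uses for online estimation. The theorem also specifies where to put the threshold.

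### 3.4 Computing the predictor

Only large degrees matter for the score, and an additive error of order $\theta/M$ is harmless. A first pass can therefore record a few approximate degrees for each epoch. These must be kept until the second pass reaches their epoch, so their cost grows with the length of the stream.

**Theorem 2.** Without predictions, Problem 1 can be solved in two passes with $O(\varepsilon^{-2}M\sqrt{m/T}\,\log^2M+\log m)$ words.

## 4 Lower bounds

This section addresses four questions.

**Q1.** Can extra passes replace the predictor?

**Q2.** Can the min-degree be used better, or the product be improved?

**Q3.** Is it necessary to thin the heavy edges?

**Q4.** Are the bounds specific to triangles?

The lower bounds hold for randomized algorithms with unlimited running time, even if only one prescribed type has to be counted. All of them come from one auxiliary problem.

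**Problem 2** ($\mathrm{Lookup}(N,B,k)$). The input has $N$ rounds. Round $j$ presents an item $X_j=(X_{j,1},\dots,X_{j,B})$ and then an item $Y_j=(Y_{j,1},\dots,Y_{j,B})$, where $X_{j,b}\in\{0,1\}^k$ and $Y_{j,b}\in[k]\times\{0,1\}$. The cell $(j,b)$ is a *hit* if $Y_{j,b}=(i,\beta)$ with $X_{j,b}[i]=\beta$, and a *miss* otherwise. Distinguish inputs with no hit from inputs with exactly one. Memory is charged only between items.

**Lemma 5.** For $k\ge2$, an $r$-pass algorithm for $\mathrm{Lookup}(N,B,k)$ with error at most $1/3$ needs $\Omega(B\min\{k,N\}/r)$ bits.

Informally, an algorithm must either remember the $Bk$ bits of the current round or carry one bit about each of the $BN$ queries into the next pass. We also use the classical Index bound [16]: a one-pass algorithm for $\mathrm{Lookup}(1,1,k)$ with error at most $1/3$ needs $\Omega(k)$ bits.

### 4.1 Extra passes

**Theorem 3.** Without predictions, Problem 1 requires $\Omega(\min\{M,R\})$ bits in one pass, and
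$$\Omega\Big(\frac1r\min\big\{M,\ R,\ M\sqrt{m/T}\big\}\Big)$$
bits in $r$ passes.

This answers Q1. The dependence on $m$ in Theorem 2 is unavoidable, and for $m\ge M\min\{M,R\}$ a constant number of passes is no better than one.

### 4.2 Limits of the predictors

**Theorem 4.** Problem 1 requires

- (a) $\Omega(\min\{M,R^{2/3}\})$ bits in one pass, given the exact value $w_{\min}(e)$ with each edge;
- (b) $\Omega(\min\{M,R^{1/2}\})$ bits in one pass, given any message-passing predictor;
- (c) $\Omega(\min\{M,R^{1/2}\}/r)$ bits in $r$ passes, given both degrees $d_e(u),d_e(v)$ with each edge.

If $m\ge M^2$, the bounds in (a) and (b), divided by $r$, also hold for $r$ passes.

Both parts of Q2 thus have a negative answer. Theorems 1–4, together with the exact algorithm that stores the window, prove Table 1.

### 4.3 Storing all heavy edges

The storage rule of STEP gains nothing from degrees in the worst case, which answers Q3.

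**Corollary 1.** Let $m\ge2M$ and fix $K$. Consider a one-pass algorithm that is told only whether each edge is among the $K$ highest under $w_{\min}$, and that stores all such edges until they expire. If it solves Problem 1, it uses $\Omega(\min\{M,R\})$ bits. The same holds for $w_\times$.

### 4.4 Other motifs

A *temporal motif* is a directed graph with an order on its edges. Its $\delta$-instances are the time-ordered edge sequences of duration at most $\delta$ that match it under a bijection of vertices [21]. The next theorem answers Q4.

**Theorem 5.** Fix a motif with $\ell$ edges whose underlying undirected graph is simple and has minimum degree exactly two. Let $1\le T\le M^\ell$ and $R=M^\ell/T$. For fixed $\varepsilon$ and up to $\operatorname{polylog}(m)$ factors, the optimal memory for estimating its count as in Problem 1 is

- $\min\{M,R\}$ in one pass without predictions;
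- $\min\{M,\sqrt R\}$ in any constant number of passes, including one, given $w_\times$;
- $\min\{M,R,\sqrt{Rm/M}\}$ in any constant number $r\ge2$ of passes without predictions.

## 5 Related work

**Temporal triangle counting.** Exact algorithms [21, 22] and window sampling [17] aim mainly at running time. The streaming sampler of Wang et al. [25] keeps every edge of the current window. The closest work is STEP [24], from which we take the model, the temporal degrees and the heavy/light estimator. We know of no earlier worst-case guarantee for a temporal degree predictor, and no earlier tight multi-pass bound for temporal triangles.

**Static graphs and predictions.** The memory needed to count triangles in simple graphs has been studied extensively, for one pass [7, 14, 23] and for several [5, 19]. There a second pass always brings the memory down to $\tilde O(m/\sqrt T)$ [19]. McGregor et al. [19] also use a degree oracle in a three-pass algorithm. Chen et al. [10] study heavy-edge oracles, and Boldrin and Vandin [6] proposed the static min-degree predictor. Chakraborty et al. [9] obtain optimal bounds for streams with repeated edges, but count each underlying triangle once. TRIÈST [12] can count with multiplicities, without constraints on order or duration.

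**Techniques.** Retaining the $j$-th most recent item with probability about $1/j$ is a standard device for sliding windows [2, 11]. Kallaugher [15] splits static triangles by the number of incident edges that arrive between their edges, and Lemma 2 uses a related split. Our addition is the rule (1) for cutting runs, which needs only an upper bound on the degree product.

The case $B=1$ of Lemma 5 is essentially the multi-pass lower bound for Dyck languages of Jain and Nayak [13] and Chakrabarti et al. [8], which builds on [18]. We follow the cut-and-paste argument of [3, 13] and add a direct sum inside each round, in the manner of [4]. Our graph gadgets adapt the usual static reductions [5, 7] to repeated edges. The use of covering graphs against anonymous computation goes back to Angluin [1].

## 6 Conclusion

For temporal triangles, the right degree score is the product. It lowers the optimal memory from $R$ to $\sqrt R$, where the minimum reaches only $R^{2/3}$. An algorithm that must compute the degrees itself pays a further factor $\sqrt{m/M}$, until the gain disappears.

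Our bounds are worst-case, and we have not evaluated TAPER experimentally. We have not determined the optimal dependence on $\varepsilon$. Motifs of minimum degree three, such as $4$-cliques, also remain open.

## Appendix A. Missing proofs

### A.1 Upper bounds

**Proof of Lemma 1.** Runs and retention probabilities do not depend on the coins. Let $\pi_t(f)$ be the value of $\pi(f)$ during step 2 at time $t$. Since $\pi(f)$ never increases, an earlier unexpired edge $f$ is then in $\mathcal S$ exactly when $U_f\le\pi_t(f)$. Put $Z_f(t)=\mathbf 1[U_f\le\pi_t(f)]/\pi_t(f)$. Then
$$c_i=\sum_{\langle e_1,e_2,e_3\rangle\in\mathcal T_i}Z_{e_1}(t_3)\,Z_{e_2}(t_3).\tag{2}$$
The two factors of each term are independent and have mean $1$. ∎

**Proof of Lemma 2.** Let $e=(u,v,t)$. An instance containing $e$ is determined by one further edge of $G_e$ at $u$ and one at $v$. Hence $\lambda_i(e)\le w_\times(e)\le s(e)$, which settles the light case.

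Let $e$ be heavy, and let $t'\ge t$ be the timestamp of the last edge of its run. In an instance counted by $\lambda_i(e)$, call the edge that follows $e$ its *successor*. The successor meets exactly one of $u,v$, so its timestamp is not $t'$. Call the instance *far* if the successor arrives after $t'$, and *near* otherwise.

*Far instances.* Replace $e$ by any of the $\operatorname{rk}^*(e)$ members of its run with timestamps in $[t,t']$. The order and directions of the edges are preserved and the duration does not increase, so the result is in $\mathcal T_i$. It has exactly one edge between $u$ and $v$, so it determines both the replacement and the original instance. Thus there are at most $|\mathcal T_i|/\operatorname{rk}^*(e)$ far instances.

*Near instances.* There are none if $t'=t$. Otherwise test (1) succeeded at time $t'$, and we take all variables at that moment. At most $x_u-x_u^0$ edges at $u$ arrive in $(t,t')$. Every edge counted by $x_u$ lies in the epoch of $e$, so $d_e(u)\ge x_u$. By validity,
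$$d_e(v)\le\min\{2M,\ s(e)/d_e(u)\}\le\min\{2M,\ \sigma_{uv}/x_u\}.$$
So (1) shows that at most $(x_u-x_u^0)\,d_e(v)\le\theta$ near instances have their successor at $u$. The same bound holds at $v$. ∎

**Proof of Lemma 3.** Let $\pi^*(e)\ge p$ be the final value of $\pi(e)$. For any two times $t,t'$,
$$\mathbb E[Z_e(t)Z_e(t')]=\frac1{\max\{\pi_t(e),\pi_{t'}(e)\}}\le\frac1{\pi^*(e)} .$$
Expand the variance of (2) over ordered pairs of instances, and compare the sets formed by their first two edges.

- If the sets are disjoint, the covariance is $0$.
- If they share exactly the edge $e$, it is at most $1/\pi^*(e)-1$. There are at most $\lambda_i(e)^2$ such pairs.
- If they coincide, it is at most $p^{-2}$. There are at most $M|\mathcal T_i|$ such pairs, including the diagonal, since a third edge lies in $[t_1,t_1+\delta]$.

Therefore
$$\operatorname{Var}[c_i]\le\frac{M|\mathcal T_i|}{p^2}+\sum_{e:\ \pi^*(e)<1}\frac{\lambda_i(e)^2}{\pi^*(e)} .$$
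A heavy edge in this sum has $\pi^*(e)\ge\max\{p,h/\operatorname{rk}^*(e)\}$. So for every $e\notin F$ in the sum, Lemma 2 gives $\lambda_i(e)/\pi^*(e)\le2\theta/p+|\mathcal T_i|/h$. The claim follows from $\sum_e\lambda_i(e)=2|\mathcal T_i|$, and from $\pi^*(e)\ge p$ for $e\in F$. ∎

**Proof of Lemma 4.** If $p=1$, the estimates are exact. Suppose $p<1$. Since $q\le\sqrt R$, we have $\theta^2\ge MT$. Hence $4\theta/p$ and $M/p^2$ are each at most $\varepsilon^2T/144$, and $2/h=\varepsilon^2/144$. Lemma 3 gives
$$\operatorname{Var}[c_i]\le\varepsilon^2\max\{T,|\mathcal T_i|\}^2/48 .$$
By Chebyshev's inequality and a union bound, some estimate is inaccurate with probability at most $1/6$.

After any edge is processed, $\mathcal S$ consists of edges from one window, which meets at most two epochs. Its size is a sum of independent indicators. Summing $h/j$ over the ranks in each run, and allowing a factor $2$ for rounding, its mean is at most
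$$\mu=2pM+4\nu h(1+\ln M).$$
The Chernoff bound gives $\Pr[|\mathcal S|\ge z]\le2^{-z}$ for $z\ge6\mu$. We abort if $|\mathcal S|\ge6\mu+\log_2(6m)$ after some edge, which has probability at most $1/6$.

Runs, counters and the values $\sigma$ take $O(\nu)$ words. Since $p\ge1/M$ and probabilities are powers of two, each $U_f$ and each $c_i$ needs $O(\log m)$ bits. Finally, $pM=O(\varepsilon^{-2}R/q)$. ∎

Now fix an epoch $J$. Let $\deg_J(y)$ count the edges at $y$ in $J$, and let $D(y)$ count those in $J$ and its two adjacent epochs. For every edge $e$ in $J$,
$$d_e(y)\le D(y),\qquad\sum_y\deg_J(y)\le2M,\qquad\sum_yD(y)\le6M.\tag{3}$$

**Lemma 6.** Suppose $(u,v)$ has heavy copies in $J$, with largest score $\sigma^*$. Its number of runs in $J$ is at most
$$1+\min\Big\{\frac{2\sigma^*}{\theta}\ln M,\ \ \frac{2M}{\theta}\big(\deg_J(u)+\deg_J(v)\big)\Big\}.$$

*Proof.* Each run after the first is opened because (1) fails for some $y\in\{u,v\}$. At that moment,
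$$x_y-x_y^0>\frac{\theta}{2M}\qquad\text{and}\qquad\frac{x_y^0}{x_y}<1-\frac{\theta}{\sigma^*}\le\exp(-\theta/\sigma^*).$$
So between consecutive openings, $x_u+x_v$ grows by more than $\theta/(2M)$, and $\ln(x_ux_v)$ grows by more than $\theta/\sigma^*$. Throughout, $1\le x_y\le\deg_J(y)\le M$. ∎

**Proof of Theorem 1.** In each case we apply Lemma 4.

(a) A pair with heavy copies in $J$ has $\theta<\sigma^*\le\kappa D(u)D(v)$. By Lemma 6 and (3), the number of runs in $J$ is at most
$$\frac{1+2\ln M}{\theta}\sum_{u,v}\kappa D(u)D(v)\le36\kappa q\,(1+2\ln M).\tag{4}$$
Take $q=\sqrt{R/\kappa}\,/\log_2M$.

(b) Take $q=(R/\kappa^2)^{1/3}\le\sqrt R$, so that $\theta=2M\varphi$. Set $s(e)=\infty$ if the bit is $1$, and $s(e)=\theta$ otherwise. These scores are valid because $w_\times\le2Mw_{\min}$. Both endpoints of a heavy edge in $J$ have $D>\varphi/\kappa$. By (3), there are at most $n=12\kappa q$ such vertices. Summing the second bound of Lemma 6 over their ordered pairs gives
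$$\nu\le n^2+\frac{2M}{\theta}\cdot2n\cdot2M=n^2+8nq\le2n^2 .$$
Both $R/q$ and $n^2$ are $O((\kappa R)^{2/3})$.

(c) Take $q=1/4$ and $s(e)=\theta=4M^2$. All scores are valid and no edge is heavy. ∎

**Proof of Theorem 2.** Let $q=\sqrt{RM/m}\le\sqrt R$. Then $\theta=\sqrt{mT}$ and $R/q=M\sqrt{m/T}$. Put $\eta=\theta/(72M)$.

With $z$ counters, the deterministic Misra–Gries algorithm [20] never overestimates a frequency, and underestimates it by at most $1/z$ times the length of the sequence. In the first pass, run it with $\lceil2M/\eta\rceil$ counters on the endpoints of the edges of each epoch. When epoch $J$ ends, save the estimates that are at least $\eta$. Let $g_J(y)$ be the saved estimate, or $0$ if none was saved. Then
$$\deg_J(y)-2\eta\le g_J(y)\le\deg_J(y).$$
Over the whole stream, at most $2m/\eta=144M\sqrt{m/T}$ estimates are saved.

In the second pass, for an edge $e=(u,v,t)$ in $J$, let $\hat D(y)$ be the sum of the estimates for $J$ and its two adjacent epochs. Set $s(e)=\hat D(u)\hat D(v)+\theta/2$. Since $D-6\eta\le\hat D\le D$,
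$$D(u)D(v)-\hat D(u)\hat D(v)\le6\eta\,(D(u)+D(v))\le36\eta M=\theta/2 .$$
So the scores are valid. A heavy edge has $\hat D(u)\hat D(v)>\theta/2$, and hence $s(e)\le2D(u)D(v)$. Thus (4) holds with $\kappa=2$. Apply Lemma 4, noting that $q\le R/q$. ∎

### A.2 The Lookup problem

We use the Hellinger distance $\operatorname{He}(P,Q)=\big(1-\sum_\omega\sqrt{P(\omega)Q(\omega)}\big)^{1/2}$. It is a metric, and its square is jointly convex and at most the Kullback–Leibler divergence. Total variation distance satisfies $\operatorname{TV}\le\sqrt2\operatorname{He}$ (see [3, 13]).

Let $\mu_0$ and $\mu_1$ be the uniform distributions on the misses and on the hits of a single cell. Under $\mu_0$, the string $x$ and the index $i$ are uniform and independent, and the query is $y_i(x)=(i,1-x[i])$. The next lemma is a variant of the trade-off of Jain and Nayak [13].

**Lemma 7.** Let $P_{x,y}$ be distributions of the form $P_{x,y}(\omega)=f_\omega(x)g_\omega(y)$, with $f_\omega,g_\omega\ge0$. Let $P^0$ and $P^1$ be their mixtures under $\mu_0$ and $\mu_1$. For $(X,Y)\sim\mu_0$ and $\Pi\sim P_{X,Y}$, put $I_X=I(\Pi;X\mid Y)$ and $I_Y=I(\Pi;Y\mid X)$. Then
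$$\operatorname{TV}(P^0,P^1)\le2\sqrt2\,\Big(\sqrt{I_Y}+\sqrt{I_X/(k-1)}\Big).$$

*Proof.* Choose distinct $i,j\in[k]$ and two bits $\xi,\zeta$ uniformly. For a bit $z$ and a query $y$, let $Q_z^y$ be the average of $P_{x,y}$ over all $x$ with $x[i]=\xi$ and $x[j]=z$. Put $y=(i,1-\xi)$ and $y'=(j,1-\zeta)$. Averaged over our choices, $Q_\zeta^y$ is $P^0$ and $Q_{1-\zeta}^{y'}$ is $P^1$.

Averaging over $x$ preserves the product form, so
$$\operatorname{He}(Q_\zeta^y,Q_{1-\zeta}^{y'})=\operatorname{He}(Q_\zeta^{y'},Q_{1-\zeta}^{y})\le\operatorname{He}(Q_\zeta^{y'},Q_\zeta^{y})+\operatorname{He}(Q_0^{y},Q_1^{y}).$$

For the first term, let $\bar P_x$ be the law of $\Pi$ given $X=x$. Convexity and the triangle inequality give
$$\mathbb E\operatorname{He}^2(Q_\zeta^{y'},Q_\zeta^y)\le\mathbb E\operatorname{He}^2(P_{x,y_j(x)},P_{x,y_i(x)})\le4\,\mathbb E\operatorname{He}^2(P_{x,y_i(x)},\bar P_x)\le4I_Y .$$

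For the second term, $Q_z^y$ is the law of $\Pi$ given $Y=y$ and $X[j]=z$. Comparing $Q_0^y$ and $Q_1^y$ with their average gives $\operatorname{He}^2(Q_0^y,Q_1^y)\le4I(\Pi;X[j]\mid Y=y)$. Given $Y=y$, the bits $X[j]$ with $j\ne i$ are independent, so these mutual informations sum to at most $I(\Pi;X\mid Y=y)$. Hence $\mathbb E\operatorname{He}^2(Q_0^y,Q_1^y)\le4I_X/(k-1)$.

The claim follows from the convexity of $\operatorname{TV}$ and Jensen's inequality. ∎

**Proof of Lemma 5.** Suppose the algorithm uses $S$ bits. Under $\mathcal D_0$, draw all cells independently from $\mu_0$. Under $\mathcal D_1$, draw one uniformly chosen cell from $\mu_1$ instead. Fix the coins so that the acceptance probabilities under $\mathcal D_1$ and $\mathcal D_0$ differ by at least $1/3$.

Let $Z$ list the memory states at the ends of the $r$ passes; it determines the output. Let $F_j$ list the $r$ states just after item $X_j$. Put $\Pi_j=(Z,F_j)$, which has at most $2rS$ bits. Write $W_j$ for the input of all rounds before $j$, and let
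$$C_{j,b}=(W_j,\ Y_{j,<b},\ X_{j,>b}).$$

*Product form.* By induction on the passes, $\Pi_j$ equals a given list of states exactly when two conditions hold:

1. In every pass, reading $(W_j,X_j)$ from the listed starting state leads to the listed middle state.
2. In every pass, reading the remaining items from the listed middle state leads to the listed final state.

Fix $C_{j,b}$ and the value $(x,y)$ of cell $(j,b)$, with the other cells drawn from $\mu_0$. The first condition depends only on $x$ and $X_{j,<b}$. The second depends only on $y$, $Y_{j,>b}$ and the later rounds. These two groups of random variables are independent, and their laws do not depend on $(x,y)$. So the conditional law of $\Pi_j$ has the form required by Lemma 7.

*Information.* All quantities below refer to $\mathcal D_0$. We use the fact that $I(\Pi;A\mid C)\le I(\Pi;A\mid C,A')$ when $A$ and $A'$ are independent given $C$. Adding $Y_{j,>b}$ to the conditioning and applying the chain rule,
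$$\sum_bI(\Pi_j;X_{j,b}\mid Y_{j,b},C_{j,b})\le\sum_bI(\Pi_j;X_{j,b}\mid W_j,Y_j,X_{j,>b})=I(\Pi_j;X_j\mid W_j,Y_j)\le2rS .$$
Adding $X_{j,<b}$ in the same way,
$$\sum_bI(\Pi_j;Y_{j,b}\mid X_{j,b},C_{j,b})\le I(\Pi_j;Y_j\mid W_j,X_j)=I(Z;Y_j\mid W_j,X_j).$$
The equality holds because $F_j$ is a function of $(Z,W_j,X_j)$. By the chain rule, the right-hand sides sum over $j$ to at most the entropy of $Z$, which is at most $rS$.

Apply Lemma 7 to each cell and each value of $C_{j,b}$, and average using Jensen's inequality:
$$\frac13\le2\sqrt2\left(\sqrt{\frac{rS}{NB}}+\sqrt{\frac{2rS}{(k-1)B}}\right).$$
Hence $rS=\Omega(B\min\{k,N\})$. ∎

### A.3 Reductions

Each reduction turns round $j$ of Lookup into at most $M$ edges on fresh vertices, with fixed increasing timestamps in $[3j\delta,(3j+1)\delta)$. Every $G_e$ then consists of exactly one round, and no instance meets two rounds. Up to $\lfloor m/M\rfloor$ rounds fit in the stream.

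A round has several phases. The first depends only on $X_j$ and the others only on $Y_j$. All edges of a phase are oriented alike, and choosing the orientations of the first three phases produces any prescribed type.

In each construction, a round without hits has no instance and a hit creates at least $T$. An algorithm for Problem 1 therefore solves Lookup with the same memory. Where there are predictions, their sequence is the same for all inputs, so the reduction can supply them.

We describe a single round and drop its index. If a choice of parameters below gives $k<2$ or $B<1$, the claimed bound is $O(1)$ and is trivial.

**Proof of Theorem 3.** Let $L=\lfloor M/3\rfloor$ and $R'=L^3/(4T)=\Theta(R)$. Suppose that
$$Bk\le L,\qquad B^2k\le R'.\tag{5}$$
Put $a_1=\lfloor L/(Bk)\rfloor$ and $a_2=\lfloor L/B\rfloor$. The vertices are $u$, $z$, and $v_{b,i,\beta}$ for $b\in[B]$, $i\in[k]$, $\beta\in\{0,1\}$. The phases are:

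1. For all $b,i$, insert $a_1$ copies of $\{u,v_{b,i,X_b[i]}\}$.
2. For each $b$, with $Y_b=(i,\beta)$, insert $a_2$ copies of $\{v_{b,i,\beta},z\}$.
3. Insert $L$ copies of $\{z,u\}$.

Each phase has at most $L$ edges. A triangle needs a common neighbour of $u$ and $z$, and these correspond to hits. A hit gives $a_1a_2L\ge L^3/(4B^2k)\ge T$ instances.

For one pass, take $N=B=1$ and $k=\lfloor\min\{L,R'\}\rfloor$, and use the Index bound.

For $r$ passes, take $N=\lfloor m/M\rfloor$ and $Q=\min\{L,R',\sqrt{NR'}\}$. We may assume $Q\ge2$. Set
$$B=\big\lfloor\min\{Q/2,\ R'/Q\}\big\rfloor\ge1,\qquad k=\lfloor Q/B\rfloor\ge2 .$$
Then $Bk\le Q\le L$ and $B^2k\le BQ\le R'$, so (5) holds. Moreover, $Bk\ge Q/2$ and $BN\ge\frac12\min\{Q/2,NR'/Q\}\ge Q/4$. Lemma 5 gives $\Omega(Q/r)$ bits, and $\sqrt{NR'}=\Theta(M\sqrt{m/T})$. ∎

**Proof of Theorem 4.** In (a) and (b), take $B=1$ and $k=n^2$. View $X$ as a matrix indexed by $\mathbb Z_n^2$, and write the query as $((i^*,j^*),\beta)$. The Index bound gives $\Omega(n^2)$ bits for one pass. If $m\ge M^2$, we can use $N=M\ge k$ rounds, and Lemma 5 gives $\Omega(n^2/r)$ bits for $r$ passes.

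(a) Let $L=\lfloor M/4\rfloor$, and let $n$ be the largest integer with $2n^2\le L$ and $16n^3T\le L^3$. Then $n^2=\Theta(\min\{M,R^{2/3}\})$. Put $a_1=\lfloor L/(2n^2)\rfloor$ and $a_2=\lfloor L/(2n)\rfloor$.

The vertices are $z,z',z''$, and $u_{i,c},v_{i,c}$ for $i\in\mathbb Z_n$ and $c\in\mathbb Z_2$. Write $u^*=u_{i^*,0}$ and $v^*=v_{j^*,\beta}$. The phases are:

1. For all $i,j,c$, insert $a_1$ copies of $\{u_{i,c},v_{j,c+X[i,j]}\}$.
2. Insert $a_2$ copies of $\{v^*,z\}$, and then $a_2$ copies of $\{v,z'\}$ for each other $v$-vertex.
3. Insert $L$ copies of $\{z,u^*\}$.
4. Insert $a_2$ copies of $\{z'',u\}$ for each $u$-vertex, starting with $u^*$.

Each phase has at most $L$ edges. The only possible triangle is $u^*v^*z$. It is present exactly for a hit, and then gives $a_1a_2L\ge L^3/(16n^3)\ge T$ instances.

Every $u$-vertex and $v$-vertex has degree $na_1+a_2$, except that $u^*$ has $L$ more. So every edge of phase 1 has $w_{\min}=na_1+a_2$. In the later phases, both endpoint degrees of an edge are determined by its position in the round. The predictions are therefore independent of the input.

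(b) Let $L=\lfloor M/3\rfloor$, and let $n$ be the largest integer with $3n^2\le L$ and $72n^4T\le L^3$. Then $n^2=\Theta(\min\{M,R^{1/2}\})$. Put $a_1=\lfloor L/(3n^2)\rfloor$ and $a_2=\lfloor L/(3n)\rfloor$.

The vertices are $u_{i,c},v_{i,c},z_{i,c}$ for $i\in\mathbb Z_n$ and $c\in\mathbb Z_3$. Let $g=j^*-i^*$. Set $\gamma_{i^*}=\beta$, and $\gamma_i=2$ for $i\ne i^*$. The phases are:

1. For all $i,j,c$, insert $a_1$ copies of $\{u_{i,c},v_{j,c+X[i,j]}\}$.
2. For all $j,c$, insert $a_2$ copies of $\{v_{j,c},z_{j,c}\}$.
3. For all $i,c$, insert $a_2$ copies of $\{z_{i+g,c+\gamma_i},u_{i,c}\}$.

Each phase has at most $L$ edges, and phases 2 and 3 are supported on perfect matchings. The vertex $u_{i,c}$ lies in a triangle exactly when $X[i,i+g]=\gamma_i$. The entries of $X$ are $0$ or $1$, so this happens exactly when $i=i^*$ and the cell is a hit. A hit gives $3a_1a_2^2\ge L^3/(72n^4)\ge T$ instances.

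For every input, phase 1 is an $n$-regular bipartite graph with multiplicity $a_1$, and the other phases are perfect matchings with multiplicity $a_2$. By induction on the recolouring steps, the colour of a vertex depends only on whether it is a $u$-, $v$- or $z$-vertex, and not on the input. So a message-passing predictor outputs one fixed value on each phase.

(c) Let $L=\lfloor M/3\rfloor$, $N=1$ and $k=2$. Let $B$ be the largest integer with $4B\le L$ and $64B^2T\le L^3$, so that $B=\Theta(\min\{M,R^{1/2}\})$. Use the construction of Theorem 3 with $a_1=a_2=a=\lfloor L/(4B)\rfloor$.

At the end of each of the first two phases, join every $v$-vertex untouched in that phase to a new leaf by $a$ copies. Each of these phases now has $4Ba\le L$ edges. The leaves create no triangle, and a hit gives $a^2L\ge L^3/(64B^2)\ge T$ instances.

The degrees are $2a$ at each $v$-vertex, $a$ at each leaf, $2Ba+L$ at $u$, and $Ba+L$ at $z$. So the endpoint degrees of an edge are determined by its position. Lemma 5 gives $\Omega(B/r)$ bits. ∎

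**Proof of Corollary 1.** Take the one-round stream from the proof of Theorem 3, in which all degrees are less than $M$. Precede it, in a separate window, by $M$ copies of an isolated pair. Their endpoints have degree $M$, so they are the $M$ highest edges under either weight. If $K\ge M$, the algorithm stores all of them at once. If $K<M$, no edge of the round is flagged, and the one-pass argument of Theorem 3 applies. ∎

### A.4 Other motifs

**Proof of Theorem 5.** Constants may depend on $\ell$. Let $C$ be the number of instances, and put $\Lambda=(2M)^{\ell-3}$.

*Algorithm.* In step 2, add $\prod_{j<\ell}1/\pi(e_j)$ for each instance that the current edge completes from sampled edges. Maintain one more counter $x_*$, which counts all edges of the epoch, and let each run record its value $x_*^0$ at opening. Add to (1) the test
$$(x_*-x_*^0)\,\sigma_{uv}\le2M\theta .$$
This test fails at most $\sigma^*/(2\theta)$ times for a pair in an epoch, because $x_*\le M$. So (4) still holds up to a constant factor.

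*Loads.* Let $\lambda(e)$ count the instances in which $e=(u,v,t)$ occurs and is not last. The motif is simple and has minimum degree two. So each such instance has a further edge at $u$, a different further edge at $v$, and $\ell-3$ other edges, all in $G_e$. With valid scores, a light edge therefore has $\lambda(e)\le w_\times(e)\Lambda\le\theta\Lambda$.

For a heavy edge, the argument for far instances in Lemma 2 is unchanged. By (1), at most $\theta\Lambda$ near instances have their successor at $u$, and likewise at $v$. A successor disjoint from $e$ requires $\ell\ge4$, and by the new test the number of such near instances is at most
$$(x_*-x_*^0)\,w_\times(e)\,(2M)^{\ell-4}\le\theta\Lambda .$$
Thus $\lambda(e)\le3\theta\Lambda+C/\operatorname{rk}^*(e)$.

*Variance.* The estimator is unbiased as in Lemma 1. Compare two instances by their sets of non-last edges. Pairs sharing one edge are treated as in Lemma 3. A given instance shares exactly $j\ge2$ of these edges with $O(M^{\ell-j})$ instances, and each such covariance is at most $p^{-j}$. So if $pM\ge1$, the variance is
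$$O\Big(\frac{\theta\Lambda C}{p}+\frac{C^2}{h}+\frac{M^{\ell}C}{(pM)^2}\Big).$$

For $q\le\sqrt R$ and a large constant $A$, take $\theta=M^2/q$, $h=A/\varepsilon^2$ and $p=\min\{1,AR/(\varepsilon^2qM)\}$. If $p=1$ the count is exact. Otherwise $pM\ge A\sqrt R/\varepsilon^2$, and the variance is $O(\varepsilon^2\max\{T,C\}^2/A)$. The memory bound of Lemma 4 therefore holds with the new $R$. The choices of $q$ in Theorem 1(c), Theorem 1(a) and Theorem 2 give the three upper bounds. In the last case, the first pass saves $2m/\eta=O(qm/M)=O(\sqrt{Rm/M})$ estimates.

*Lower bounds.* Let $v$ be a motif vertex of degree two, with neighbours $u$ and $z$, where $\{u,v\}$ precedes $\{v,z\}$. Use one phase for each motif edge, with the motif's order and directions, and put $L=\lfloor M/\ell\rfloor$.

Replace $v$ by the vertices $v_{b,i,\beta}$, and build the phases of $\{u,v\}$ and $\{v,z\}$ as phases 1 and 2 in the proof of Theorem 3, or of Theorem 4(c). Insert $L$ copies of every other motif edge. The phases up to that of $\{u,v\}$ depend only on $X$, and the later ones only on $Y$.

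A hit gives at least $a_1a_2L^{\ell-2}$ instances. Without a hit, each $v$-vertex has at most one neighbour once the leaves are removed, so no instance can use it. The remaining vertices of the round are too few to form an instance. Both proofs now apply with $L^3$ replaced by $L^\ell$, and they give the three lower bounds. ∎
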